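\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vecL}{\mathbb{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\gothL}{\mathfrak{L}}
\newcommand{\gothX}{\mathfrak{X}}
\newcommand{\Flow}{\mathfrak{F}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\image}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}

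\title{Existence and Minimal Dimension of Synchronous Lifts\\ without Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synchronous lift of a system is a second system, driven by the same input, together with an error function that is constant along every pair of trajectories.
Van Goor and Mahony characterised the controllable systems that admit one.
This paper removes the controllability assumption and determines the size of the smallest lift.
A smooth input-affine system on a connected manifold admits a synchronous lift if and only if its accessibility algebra is finite-dimensional and complete, that is, if and only if it is induced by a Lie group action that need not be transitive.
The least dimension of a lift is then exactly $d+\sigma$, where $d$ is the dimension of the algebra and $\sigma$ is the number of further vector fields needed to span every tangent space.
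The minimum is attained by a left-invariant system on a Lie group, which can be chosen connected when $\sigma\neq1$.
When $\sigma=1$, a lift that is both connected and complete may need one more dimension, and one always suffices.
We also characterise fundamental systems without assuming controllability.
Examples show that a system with a synchronous lift need not be fundamental, and that a fundamental system can have synchronous lifts smaller than all of its fundamental lifts.
\end{abstract}

\section{Introduction}

Several nonlinear observers with almost-global convergence, among them the complementary attitude filter \cite{MHP}, are built around an error that does not move unless a correction is applied.
Lageman, Trumpf and Mahony \cite{LTM} formalised this property, \emph{synchrony}, for invariant systems on Lie groups.
It was extended in \cite{vGM21} to the group-affine systems of \cite{BB} by enlarging the observer state space.
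The cost of such an enlargement is additional observer states.
One would therefore like to know which systems can be made synchronous, and how many states are required.

The closest earlier result is due to van Goor and Mahony \cite{vGM}, who introduced synchronous lifts on general manifolds.
They proved that a lift can exist only if the accessibility algebra is finite-dimensional and complete, a condition that also appears in Jouan's equivalence theorem \cite{Jouan}.
Their main result \cite[Theorem 5.2]{vGM} is that a \emph{controllable} system has a synchronous lift precisely when it is \emph{fundamental}, meaning that it is induced by a transitive Lie group action.
Their introduction announces the Lie algebra condition as necessary and sufficient, but sufficiency is proved only under controllability, and the text after \cite[Theorem 4.4]{vGM} asserts that it fails in general.
For uncontrollable systems, which include every model with an unknown constant parameter, they suggest looking for a larger group that acts transitively.

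Related work addresses different questions.
Welde, Link and van Goor \cite{WLvG} extend group-affine structure to free and proper actions that need not be transitive, and obtain cascade decompositions.
Parameter estimation-based observers also rest on a constant error, but in the existence theory of \cite{YFO} the input is absorbed into the time dependence, so the transformation depends on the input signal.
In geometry, Kodat and Shub \cite{KS} construct, on any closed manifold, a finite-dimensional family of diffeomorphisms whose evaluation maps are surjective submersions, by composing many locally supported families.

In this paper we treat all smooth input-affine systems on connected manifolds, compact or not, with no assumption on the rank of the accessibility distribution.
The main result (Theorem~\ref{thm:main}) shows that the Lie algebra condition is always sufficient, and that the least dimension of a synchronous lift is
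\[
N(f)=\dim\gothL+\sigma(f).
\]
Here $\gothL$ is the accessibility algebra and $\sigma(f)$ is the least number of vector fields that must be added to $\gothL$ to span every tangent space.
Controllability is the case $\sigma(f)=0$, where we recover \cite[Theorem 5.2]{vGM}.
The minimal lift that we construct is complete, and it is connected unless $\sigma(f)=1$.
Its error function combines the action generated by $\gothL$ with a family of diffeomorphisms that crosses the orbits and need not form a group.
For existence alone, translations would serve on $\R^m$, and a family of the kind in \cite{KS} would serve on a closed manifold.
The main work is to produce a family on an arbitrary connected manifold with exactly $\sigma(f)$ parameters.
Our results concern the existence and size of lifts, and make no claim about observer convergence.

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:lower} defines $\sigma(f)$ and proves the lower bound, and Section~\ref{sec:existence} gives the construction that attains it.
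Section~\ref{sec:main} contains the main theorem, its real-analytic version, and bounds on $\sigma(f)$.
Section~\ref{sec:observer} identifies the additional property of a lift that distinguishes fundamental systems.
Section~\ref{sec:examples} presents three examples.

\section{Preliminaries}
\label{sec:prelim}

We use the notation of \cite{vGM}. Standard facts about manifolds can be found in \cite{Lee,Hirsch}.

\subsection{Smooth Manifolds}

Manifolds are smooth, Hausdorff, second countable and without boundary.
The state space $\calM$ is \emph{connected} and has dimension $m\geq1$.
Other manifolds, including Lie groups, may be disconnected.
We write $\gothX(\calM)$ for the smooth vector fields and $\Flow_g^t$ for the flow of $g\in\gothX(\calM)$.
For a subspace $E\subset\gothX(\calM)$, let $E(\xi):=\{g(\xi)\mid g\in E\}$.
We call $E$ \emph{spanning} if $E(\xi)=\tT_\xi\calM$ for all $\xi$, and \emph{complete} if all its elements are complete.
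If $\calM$ is immersed in $\R^n$, the orthogonal projections of the $n$ coordinate fields span every tangent space.
Finite-dimensional spanning subspaces therefore always exist.

A \emph{family} with parameter manifold $\calZ\neq\emptyset$ is a smooth map $\Psi:\calZ\times\calM\to\calM$ for which each $\Psi_z:=\Psi(z,\cdot)$ is a diffeomorphism.
Equivalently, $(z,\zeta)\mapsto(z,\Psi_z(\zeta))$ is a diffeomorphism of $\calZ\times\calM$.
In particular, the inverses $\Psi_z^{-1}$ also form a family.

The strong $C^1$ topology on the smooth maps between two manifolds has as a basis the sets of maps whose $1$-jets all lie in a given open subset of the jet space.
We use two facts from \cite[Chapter 2]{Hirsch}.
\begin{itemize}
\item[(T1)] The diffeomorphisms form an open set.
\item[(T2)] Between real-analytic manifolds, the real-analytic maps are dense.
\end{itemize}

\subsection{Systems}

A \emph{system} is an affine map $f:\vecL\to\gothX(\calM)$, $v\mapsto f_v$, on a finite-dimensional input space $\vecL$, with trajectories given by $\dot\xi=f_{v(t)}(\xi)$.
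Its \emph{accessibility algebra} $\gothL$ is the Lie algebra generated by $\image f$.
As in \cite{vGM}, the system is called \emph{controllable} when $\gothL$ is spanning.

\subsection{Lie groups and algebras}

Actions are right actions, so that $\phi(Q_2,\phi(Q_1,\xi))=\phi(Q_1Q_2,\xi)$.
The fundamental vector field of $U\in\gothg$ is $\phi^\sharp_U(\xi):=\frac{\mathrm d}{\mathrm dt}\big|_{t=0}\phi(\exp(tU),\xi)$.
These fields form a finite-dimensional complete Lie algebra $\image\phi^\sharp$, which is preserved by every $\phi_Q$.
If it is spanning, then all orbits are open and the action on $\calM$ is transitive.
We write $QU$ and $UQ$ for the left and right translates of $U$ to $\tT_Q\grpG$.

\begin{theorem}[Palais \cite{Palais}; see also {\cite[Lemma 4.5]{vGM}}]\label{thm:palais}
For every finite-dimensional complete Lie algebra $E\subset\gothX(\calM)$ there are a connected Lie group $\grpG$ and a right action $\phi$ on $\calM$ such that $\phi^\sharp:\gothg\to E$ is an isomorphism.
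\end{theorem}

\section{Synchronous Lifts and the Spanning Defect}
\label{sec:lower}

This section recalls the definitions of \cite{vGM}, without altering them, and derives a lower bound for the dimension of any lift.

\begin{definition}[Synchronous Lift {\cite[Definitions 3.1 and 4.2]{vGM}}]
An \emph{error function} is a family $e:\calG\times\calM\to\calM$ such that $X\mapsto e_X^{-1}(\zeta)$ is a surjective submersion $\calG\to\calM$ for every $\zeta\in\calM$.
A \emph{synchronous lift} of $f$ consists of an error function and a system $f^\dag:\vecL\to\gothX(\calG)$ with
\begin{align}\label{eq:sync}
\tD_Xe(X,\xi)[f_v^\dag(X)]+\tD_\xi e(X,\xi)[f_v(\xi)]=0
\end{align}
for all $v$, $X$ and $\xi$.
\end{definition}

The \emph{dimension} of the lift is $\dim\calG$, and $N(f)$ denotes the least dimension of a synchronous lift of $f$.
A lift is \emph{connected} if $\calG$ is connected, and \emph{complete} if every $f^\dag_v$ is complete.

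\begin{definition}[Spanning Defect]
A \emph{supplement} of size $s\geq0$ is a list $Y_1,\dots,Y_s\in\gothX(\calM)$ such that $\gothL+\spn\{Y_1,\dots,Y_s\}$ is spanning.
The \emph{spanning defect} $\sigma(f)$ is the least size of a supplement.
\end{definition}

The defect is always finite, and it vanishes exactly for controllable systems.
The $Y_i$ need not be complete, and nothing is required of their brackets.

For any family $e:\calG\times\calM\to\calM$, put $\Phi(X,\zeta):=e_X^{-1}(\zeta)$ and define linear maps $\pi_X:\tT_X\calG\to\gothX(\calM)$ by
\[
\pi_X(\delta)(\Phi(X,\zeta)):=\tD_X\Phi(X,\zeta)[\delta],\qquad E_X:=\image\pi_X .
\]
These maps are taken from the proof of \cite[Theorem 4.4]{vGM}.

\begin{lemma}\label{lem:pi}
For any family $e$, condition \eqref{eq:sync} is equivalent to $\pi_X(f^\dag_v(X))=f_v$ for all $v$ and $X$.
Moreover, the following are equivalent: every $\Phi(\cdot,\zeta)$ is a submersion; every $E_X$ is spanning; every $e(\cdot,\xi)$ is a submersion.
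\end{lemma}

\begin{proof}
Differentiating $e(X,\Phi(X,\zeta))=\zeta$ with respect to $X$ gives
\begin{align}\label{eq:pi}
\tD_Xe(X,\xi)[\delta]=-\tD_\xi e(X,\xi)[\pi_X(\delta)(\xi)].
\end{align}
Since $\tD_\xi e$ is invertible, the claims follow from \eqref{eq:pi} and the definition of $\pi_X$.
\end{proof}

The first assertion below is \cite[Theorem 4.4]{vGM}.
We repeat the short argument because it also yields the inequality.

\begin{lemma}\label{lem:lower}
If $f$ has a synchronous lift on $\calG$, then $\gothL$ is finite-dimensional and complete.
Furthermore, $\gothL\subset E_X$ for every $X\in\calG$, and $\dim\calG\geq\dim\gothL+\sigma(f)$.
\end{lemma}

\begin{proof}
Consider the pairs $(g^\dag,g)\in\gothX(\calG)\times\gothX(\calM)$ that, as vector fields on $\calG\times\calM$, are $e$-related to zero.
They form a Lie algebra, which contains every $(f_v^\dag,f_v)$.
Hence each $g\in\gothL$ belongs to such a pair, and \eqref{eq:pi} gives $g=\pi_X(g^\dag(X))\in E_X$ for all $X$.
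The space $E_X$ is spanning, so a basis of a complement of $\gothL$ in $E_X$ is a supplement.
Therefore
\[
\dim\calG\geq\dim E_X\geq\dim\gothL+\sigma(f).
\]
If $\gamma:(-\varepsilon,\varepsilon)\to\calG$ is an integral curve of $g^\dag$, then $t\mapsto\Phi(\gamma(t),\zeta)$ is an integral curve of $g$ for each $\zeta$.
The initial points of these curves fill $\calM$, so $g$ is complete by the uniform time lemma \cite[Lemma 9.15]{Lee}.
\end{proof}

\section{Construction of a Minimal Lift}
\label{sec:existence}

Throughout this section $\gothL$ is finite-dimensional and complete, and $\grpG$ and $\phi$ are obtained from $\gothL$ by Theorem~\ref{thm:palais}.
Then $f_v=\phi^\sharp_{\Lambda(v)}$ for a unique affine map $\Lambda:\vecL\to\gothg$.
The group accounts for all motion of the system, but it cannot move an estimate from one orbit to another.
The next definition describes what is missing.

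\begin{definition}
A family $\Psi:\calZ\times\calM\to\calM$ is \emph{transverse} if
\[
\gothL(\Psi_z(\zeta))+\image\tD_z\Psi(z,\zeta)=\tT_{\Psi_z(\zeta)}\calM\qquad\text{for all }z,\zeta .
\]
It is \emph{exhaustive} if, for each $\zeta\in\calM$, the set $\Psi(\calZ,\zeta)$ meets every orbit of $\grpG$.
\end{definition}

\begin{lemma}\label{lem:lift}
Given a family $\Psi$, define on $\calG=\calZ\times\grpG$
\begin{align}\label{eq:lift}
e((z,Q),\xi):=\Psi_z^{-1}\big(\phi(Q^{-1},\xi)\big),\qquad f^\dag_v(z,Q):=(0,Q\Lambda(v)).
\end{align}
If $\Psi$ is transverse, then every $e(\cdot,\xi)$ is a submersion.
If $\Psi$ is also exhaustive, then \eqref{eq:lift} is a synchronous lift of $f$.
\end{lemma}

\begin{proof}
Here $\Phi((z,Q),\zeta)=\phi(Q,\Psi_z(\zeta))$.
Differentiation along $Q\exp(tU)$ gives $\pi_{(z,Q)}(0,QU)=\phi^\sharp_U$, so \eqref{eq:sync} holds by Lemma~\ref{lem:pi}.
Differentiation in $z$ and along $\exp(tU)Q$ gives
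\[
\tD_{(z,Q)}\Phi((z,Q),\zeta)[(w,UQ)]=\tD\phi_Q\big[\tD_z\Psi(z,\zeta)[w]+\phi^\sharp_U(\Psi_z(\zeta))\big].
\]
If $\Psi$ is transverse, this map is onto, so every $\Phi(\cdot,\zeta)$ and every $e(\cdot,\xi)$ is a submersion.
If $\Psi$ is exhaustive, every $\Phi(\cdot,\zeta)$ is surjective.
\end{proof}

It remains to turn a supplement of size $s$ into a transverse and exhaustive family with $s$ parameters.
We obtain transversality first.
The scaling function in the proof is needed because $\calM$ may be non-compact.

\begin{lemma}\label{lem:local}
If there is a supplement of size $s\geq1$, then there is a transverse family $\psi$ parametrised by the open unit ball $B\subset\R^s$.
\end{lemma}

\begin{proof}
Let $\mathrm{Exp}$ be the exponential map of a complete Riemannian metric, and define
\[
S:\R^s\times\calM\to\calM,\qquad S(a,\zeta):=\mathrm{Exp}_\zeta\Big(\sum_ia_iY_i(\zeta)\Big).
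\]
Then $S(0,\zeta)=\zeta$ and $\partial_{a_i}S(0,\zeta)=Y_i(\zeta)$.
Write $\tD_1S$ and $\tD_2S$ for the two partial differentials.
The set $O$ of points $(a,\zeta)$ at which $\gothL(S(a,\zeta))$ and $\image\tD_1S(a,\zeta)$ span the tangent space is open, and it contains $\{0\}\times\calM$.

We look for $\psi$ in the form $\psi_a(\zeta)=S(\lambda(\zeta)a,\zeta)$ with $\lambda:\calM\to\R$ smooth. One has
\[
\tD\psi_a(\zeta)[u]=\tD\lambda(\zeta)[u]\;\tD_1S(\lambda(\zeta)a,\zeta)[a]+\tD_2S(\lambda(\zeta)a,\zeta)[u].
\]
Thus the $1$-jet of $\psi_a$ at $\zeta$ is a continuous function $J(a,p)$ of $a$ and of $p=(\lambda(\zeta),\tD\lambda(\zeta))\in\R\times\tT^*\calM$.
When $p$ lies in the zero section, $J(a,p)$ is the $1$-jet of the identity.

By (T1) there is an open set $\mathcal U$ of $1$-jets, containing those of the identity, such that any smooth map with all its $1$-jets in $\mathcal U$ is a diffeomorphism.
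Let $\mathcal V$ consist of those $p=(\lambda_0,\omega)$, with $\omega\in\tT_\zeta^*\calM$, for which
\[
J(a,p)\in\mathcal U\quad\text{and}\quad(\lambda_0a,\zeta)\in O\qquad\text{whenever }|a|\leq1.
\]
This set contains the zero section, and it is open because the closed unit ball is compact.
Hence there is a continuous $\kappa:\calM\to(0,\infty)$ such that $|\lambda_0|+|\omega|\leq\kappa(\zeta)$ implies $p\in\mathcal V$.

Take a locally finite smooth partition of unity $(\rho_j)_{j\geq1}$ with compact supports, and constants $c_j>0$ with $c_j(\rho_j+|\tD\rho_j|)\leq2^{-j}\kappa$.
Then $\lambda:=\sum_jc_j\rho_j$ is smooth and positive, and $\lambda+|\tD\lambda|\leq\kappa$.
For $a\in B$, it follows that $\psi_a$ is a diffeomorphism and that $(\lambda(\zeta)a,\zeta)\in O$ for all $\zeta$.
Since $\tD_a\psi(a,\zeta)=\lambda(\zeta)\tD_1S(\lambda(\zeta)a,\zeta)$ and $\lambda>0$, the family is transverse.
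\end{proof}

This family stays close to the identity, so it need not be exhaustive.
The next lemma repairs this with countably many copies.

\begin{lemma}\label{lem:dense}
There are diffeomorphisms $h_1,h_2,\dots$ of $\calM$, each joined to the identity by a compactly supported smooth isotopy, with the following property.
For every transverse family $\psi:A\times\calM\to\calM$ and every $n$, the family $(j,a)\mapsto\psi_a\circ h_j$, with $j>n$ and $a\in A$, is transverse and exhaustive.
\end{lemma}

\begin{proof}
The endpoints of compactly supported isotopies starting at the identity form a group.
Its orbits are open, so it acts transitively on the connected manifold $\calM$.
For each non-empty set $W$ in a countable basis of $\calM$, the open sets $h^{-1}(W)$, with $h$ in this group, therefore cover $\calM$.
Select a countable subcover for each $W$, and list all the selected diffeomorphisms so that each appears infinitely often.
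Then $\{h_j(\zeta)\mid j>n\}$ is dense for every $\zeta$ and $n$.

Composition on the right with a fixed diffeomorphism preserves transversality.
Now fix $\zeta,\xi\in\calM$.
By Lemma~\ref{lem:lift}, the map $(a,Q)\mapsto\psi_a^{-1}(\phi(Q^{-1},\xi))$ is a submersion.
Its image is open and non-empty, and so contains some $h_j(\zeta)$ with $j>n$.
For the corresponding $a$, the point $\psi_a(h_j(\zeta))$ lies on the orbit of $\xi$.
\end{proof}

The parameter manifold obtained so far is disconnected.
When $s\geq2$, the copies can be joined without adding a parameter.
We let $a$ circle an annulus in $B$ while $h_{j-1}$ is deformed into $h_j$ so slowly that transversality survives.
The use of a fast loop to absorb a slow drift is an idea borrowed from convex integration \cite{Gromov}.

\begin{lemma}\label{lem:connected}
If there is a supplement of size $s\geq2$, then there is a transverse family $\Psi$ on $\calZ=\R\times(-1,1)^{s-1}$ whose restriction to $(n,\infty)\times(-1,1)^{s-1}$ is exhaustive for every $n$.
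\end{lemma}

\begin{proof}
Take $\psi$ from Lemma~\ref{lem:local} and $(h_j)$ from Lemma~\ref{lem:dense}.
For $(t,y)\in\R\times[-1,1]^{s-1}$, set
\[
\iota(t,y):=\frac1{s+3}\big((2+y_1)\cos2\pi t,\ (2+y_1)\sin2\pi t,\ y_2,\dots,y_{s-1}\big)\in B .
\]
This map has period $1$ in $t$ and an invertible differential at every point.
Put $\Theta(t,y,\eta):=\psi_{\iota(t,y)}(\eta)$.

Concatenate isotopies, made stationary near their endpoints, to obtain a family $(H_\tau)_{\tau\in\R}$ with $H_\tau=\id$ for $\tau\leq0$ and $H_j=h_j$ for $j\geq1$.
On $[j-1,j]$ we pass from $H_{j-1}$ to the identity and then to $h_j$.
The velocity field $w_\tau:=(\partial_\tau H_\tau)\circ H_\tau^{-1}$ therefore vanishes outside a compact set $K_j$ for all $\tau\in[j-1,j]$.

For $b\in\R$, consider the condition
\begin{align}\label{eq:slow}
\gothL(\Theta)+\spn\big\{\partial_t\Theta+b\,\tD_\eta\Theta[w_\tau(\eta)],\ \partial_{y_1}\Theta,\dots,\partial_{y_{s-1}}\Theta\big\}=\tT_\Theta\calM,
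\end{align}
where $\Theta$ and its derivatives are evaluated at $(t,y,\eta)$.
This is an open condition on $(b,t,y,\tau,\eta)$.
It holds whenever $b\,w_\tau(\eta)=0$, because $\psi$ is transverse and $\tD\iota$ is invertible.
By compactness, there is $b_j>0$ such that \eqref{eq:slow} holds for $|b|\leq b_j$ and
\[
(t,y,\tau,\eta)\in[0,1]\times[-1,1]^{s-1}\times[j-1,j]\times K_j .
\]
It then holds for all $t\in\R$ by periodicity, and for all $\eta\in\calM$ because $w_\tau$ vanishes outside $K_j$.

Let $t_0:=0$ and $t_j:=t_{j-1}+1+2/b_j$.
Choose a smooth non-decreasing $\mu:\R\to\R$ with $\mu=0$ on $(-\infty,1]$, with $\mu=j$ on $[t_j,t_j+1]$, and with $\mu'\leq b_j$ on $[t_{j-1}+1,t_j]$.
Define
\[
\Psi_{(t,y)}:=\psi_{\iota(t,y)}\circ H_{\mu(t)} .
\]
The derivatives of $\Psi_{(t,y)}(\zeta)$ with respect to $t$ and $y$ are the vectors listed in \eqref{eq:slow}, with $b=\mu'(t)$, $\tau=\mu(t)$ and $\eta=H_{\mu(t)}(\zeta)$.
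Hence $\Psi$ is transverse.

Finally, $A:=\iota(\calZ)$ is a non-empty open subset of $B$.
As $(t,y)$ runs over $[t_j,t_j+1]\times(-1,1)^{s-1}$, the map $\Psi_{(t,y)}$ runs over all $\psi_a\circ h_j$ with $a\in A$.
Since $t_j\to\infty$, Lemma~\ref{lem:dense} applied to the restriction of $\psi$ to $A$ completes the proof.
\end{proof}

\section{Quasi-Fundamental Systems}
\label{sec:main}

The preceding construction makes no use of transitivity, which suggests the following class of systems.

\begin{definition}[Quasi-Fundamental System]
A system $f$ is \emph{quasi-fundamental} if $f_v=\phi^\sharp_{\Lambda(v)}$ for some right Lie group action $\phi$ on $\calM$ and some affine map $\Lambda:\vecL\to\gothg$.
It is \emph{fundamental} \cite[Definition 5.1]{vGM} if the action can be chosen transitive.
For a transitive action, the system $\dot Q=Q\Lambda(v)$ with error $\phi(Q^{-1},\xi)$ is a synchronous lift, called a \emph{fundamental lift}.
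\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $f$ be a system on a connected manifold $\calM$, with accessibility algebra $\gothL$ and spanning defect $\sigma=\sigma(f)$.
The following are equivalent.
\begin{enumerate}
\item[(i)] $f$ admits a synchronous lift.
\item[(ii)] $\gothL$ is finite-dimensional and complete.
\item[(iii)] $f$ is quasi-fundamental.
\end{enumerate}
When they hold, the least dimension of a synchronous lift is
\[
N(f)=\dim\gothL+\sigma .
\]
With $\grpG$ the connected group obtained from $\gothL$ by Theorem~\ref{thm:palais}, the minimum is attained by a left-invariant, hence complete, system on $\R^\sigma\times\grpG$ if $\sigma\neq1$, and on $\Z\times\R\times\grpG$ if $\sigma=1$.
If $\sigma=1$, there is also a left-invariant synchronous lift on the connected group $\R^2\times\grpG$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:palais} shows that (ii) implies (iii), and (iii) implies (ii) because $\gothL\subset\image\phi^\sharp$.
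Lemma~\ref{lem:lower} shows that (i) implies (ii) and gives the lower bound on $N(f)$.

Assume (ii).
By Lemma~\ref{lem:lift}, it suffices to find a transverse and exhaustive family with $\dim\calZ=\sigma$.
If $\sigma=0$, the action is transitive, and we take $\calZ$ to be a point and $\Psi=\id$.
If $\sigma=1$, Lemmas~\ref{lem:local} and \ref{lem:dense} give a family on $\N\times(-1,1)$, which is diffeomorphic to $\Z\times\R$.
If $\sigma\geq2$, Lemma~\ref{lem:connected} gives a family on a manifold diffeomorphic to $\R^\sigma$.
For the last assertion, append the zero field to a supplement of size one and apply Lemma~\ref{lem:connected}.
In each case $\calZ$ has been identified with a Lie group, and the system \eqref{eq:lift} is left-invariant on the direct product $\calZ\times\grpG$.
\end{proof}

If $f$ is controllable, any action as in (iii) is transitive, so Theorem~\ref{thm:main} contains \cite[Theorem 5.2]{vGM}.
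In general, `quasi-fundamental' cannot be replaced by `fundamental' (\S\ref{ex:pendulum}), and the exception at $\sigma=1$ cannot be removed (\S\ref{ex:saddle}).
Connectedness of $\calM$, which is implicit in \cite{vGM}, cannot simply be omitted either.
The disjoint union of a circle and a line has no error function, since no diffeomorphism carries a point of one component to the other.

Although the construction uses cut-off functions, the result does not depend on leaving the analytic category.

\begin{proposition}
If $\calM$ and $f$ are real-analytic and $\gothL$ is finite-dimensional and complete, then each of the left-invariant lifts in Theorem~\ref{thm:main} can be given a real-analytic error function.
\end{proposition}

\begin{proof}
In canonical coordinates of the second kind near the identity, $\phi$ is a composition of flows of analytic vector fields.
Since $\grpG$ is connected, $\phi$ is analytic, which settles the case $\sigma=0$.

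Otherwise, let $\Psi$ be the family constructed on $\calZ=\N\times(-1,1)$ or $\calZ=\R\times(-1,1)^{s-1}$.
The identification of $\calZ$ with a group can be taken analytic.
By (T2), Lemma~\ref{lem:lift} and the analytic inverse function theorem, it suffices to show that every smooth $\Psi'$ in some strong $C^1$ neighbourhood of $\Psi$ is a transverse and exhaustive family.
Being a family is an open condition, by (T1) applied to $(z,\zeta)\mapsto(z,\Psi_z(\zeta))$.
Transversality is an open condition on $1$-jets.

Exhaustiveness means that $F_\Psi(z,Q,\zeta):=(\zeta,\phi(Q,\Psi_z(\zeta)))$ maps onto $\calM\times\calM$.
Write $\calM\times\calM=\bigcup_nP_n$ with $P_n$ compact, and let $\calZ_n$ be the part of $\calZ$ where the first coordinate exceeds $n$.
By Lemmas~\ref{lem:dense} and \ref{lem:connected}, $F_\Psi$ is a surjective submersion on $\calZ_n\times\grpG\times\calM$.
For each point of $P_n$, this domain thus contains a compact $2m$-disc that $F_\Psi$ maps diffeomorphically onto a coordinate ball about the point.
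By Brouwer's theorem, any map uniformly close to $F_\Psi$ on the disc covers a fixed smaller ball, and finitely many of these smaller balls cover $P_n$.
Hence there are a compact set $L_n\subset\calZ_n\times\calM$ and $\varepsilon_n>0$ such that $P_n\subset\image F_{\Psi'}$ whenever $\Psi'$ is $\varepsilon_n$-close to $\Psi$ on $L_n$.
The sets $L_n$ form a locally finite collection, so these conditions together define a strong neighbourhood of $\Psi$.
\end{proof}

Theorem~\ref{thm:main} reduces the size of a synchronous lift to a question about spanning the tangent bundle, for which standard tools are available.

\begin{proposition}\label{prop:bounds}
Let $r:=\min_\xi\dim\gothL(\xi)$.
\begin{enumerate}
\item[(a)] One always has $m-r\leq\sigma(f)\leq2m-r$.
\item[(b)] If $\dim\gothL(\xi)$ is constant and the quotient bundle with fibres $\tT_\xi\calM/\gothL(\xi)$ is trivial, then $\sigma(f)=m-r$.
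\item[(c)] If $\calM$ is parallelisable, then $\sigma(f)\leq m$. If $\calM$ immerses in $\R^n$, then $\sigma(f)\leq n$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lower bound in (a) is a dimension count at a point of rank $r$.
For (b), lift a frame of the quotient bundle.
For (c), use a frame of $\tT\calM$ or the projected coordinate fields.

The upper bound in (a) is a general position argument, and we may assume $r<m$.
Let $W_1,\dots,W_q$ span every tangent space, put $s:=2m-r$, and set $Y_i:=\sum_jA_{ij}W_j$ for $A\in\R^{s\times q}$.
Cover $\calM$ by countably many open sets, on each of which some $r$ elements of $\gothL$ are pointwise independent.
Over one such set, the unit covectors $\omega$ annihilating these $r$ fields form a manifold of dimension $s-1$.
The pairs $(\omega,A)$ with $\omega(Y_i)=0$ for all $i$ form a vector bundle of rank $s(q-1)$ over it.
This bundle has dimension $sq-1$, so its projection to $\R^{s\times q}$ is a null set.
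Any $A$ outside these countably many null sets gives a supplement.
\end{proof}

Let $\alpha(m)$ be the number of ones in the binary expansion of $m$.

\begin{corollary}
Let $\calM$ be compact and connected, of dimension $m\geq2$, and suppose $d:=\dim\gothL<\infty$.
Then $N(f)\leq d+2m-\alpha(m)$.
For every $m\geq2$ and $d\geq0$, equality holds for some such $\calM$ and $f$.
\end{corollary}

\begin{proof}
Completeness is automatic, and Cohen's theorem \cite{Cohen} states that every compact manifold of dimension $m\geq2$ immerses in $\R^{2m-\alpha(m)}$.
This gives the inequality.

For equality we adapt the classical example for the sharpness of that theorem; see \cite{MS} for Stiefel--Whitney classes.
Write $m=\sum_in_i$ as a sum of distinct powers of two and take $\calM=\prod_i\R\mathrm P^{n_i}$.
The inverse of its total Stiefel--Whitney class is $\bar w=\prod_i(1+x_i)^{n_i-1}$, where $x_i$ generates the mod $2$ cohomology of the $i$th factor.
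Thus $\bar w_{m-\alpha(m)}\neq0$.
Let $f_v=\sum_{i=1}^dv_if_i$, where the $f_i$ are non-zero fields with disjoint supports in a closed coordinate ball $K$.
They commute, so $\dim\gothL=d$.
Over $\calM\setminus K$, a supplement of size $s$ defines a surjection from the trivial bundle of rank $s$ onto the tangent bundle.
Its kernel has rank $s-m$, and its total class is the restriction of $\bar w$.
Restriction to $\calM\setminus K$ is injective on mod $2$ cohomology in degrees below $m$, so $s-m\geq m-\alpha(m)$.
\end{proof}

\section{Observer Corrections and Fundamental Systems}
\label{sec:observer}

Since synchrony does not force a transitive action, it is natural to ask what such an action adds.
Consider an observer $\dot X=f_v^\dag(X)+\delta$ built on any synchronous lift, with correction $\delta\in\tT_X\calG$.
By \eqref{eq:sync} and \eqref{eq:pi}, its error satisfies
\[
\dot e=c_X(\delta)(e),\qquad c_X(\delta):=-(e_X)_*\pi_X(\delta)\in\gothX(\calM).
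\]
The error dynamics available to the designer at $X$ thus form the spanning space $C_X:=(e_X)_*E_X$.

\begin{definition}[Uniform Lift]
A synchronous lift is \emph{uniform} if $C_X$ does not depend on $X\in\calG$.
\end{definition}

\begin{theorem}\label{thm:uniform}
A system on a connected manifold is fundamental for a group of dimension at most $n$ if and only if it has a uniform synchronous lift of dimension at most $n$.
\end{theorem}

\begin{proof}
For a fundamental lift, $E_X=\image\phi^\sharp$ is preserved by the action, so $C_X=\image\phi^\sharp$ for all $X$.

Conversely, suppose $C_X=C$ for all $X$.
Elements of the finite-dimensional space $C$ are determined by their values at finitely many points, so the maps $c_X$ form a smooth surjective bundle map $\tT\calG\to\calG\times C$.
This map has a smooth right inverse.
Hence for each $g\in C$ there is $\tilde g\in\gothX(\calG)$ with $c_X(\tilde g(X))=g$ for all $X$.
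By \eqref{eq:pi}, this identity says that $\tilde g$ is $e(\cdot,\xi)$-related to $g$ for every $\xi$.
Relatedness is preserved by brackets, so $[g_1,g_2]=c_X([\tilde g_1,\tilde g_2](X))\in C$ for all $g_1,g_2\in C$.

If $\gamma$ is an integral curve of $\tilde g$, then the curves $e(\gamma(t),\xi)$ are integral curves of $g$ through every point of $\calM$, defined on a common interval.
Thus $C$ is a complete Lie algebra, and so is $E_X=(e_X^{-1})_*C$ for any fixed $X$.
The latter is spanning, has dimension at most $n$, and contains $\gothL$ by Lemma~\ref{lem:lower}.
Theorem~\ref{thm:palais} applied to $E_X$ gives the required transitive action.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example has a synchronous lift but is not fundamental.
The second is fundamental, and shows that fundamental lifts can be far from minimal.
The third shows that the exception in Theorem~\ref{thm:main} is necessary.

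\subsection{The Pendulum}
\label{ex:pendulum}

On $\calM=\Sph^1\times\R$, consider the system without inputs $f=\omega\,\partial_\theta-\sin\theta\,\partial_\omega$.
It is complete and has an equilibrium, and $\calM$ is parallelisable.
Hence $\dim\gothL=1$, $\sigma(f)=2$ and $N(f)=3$.
A minimal lift on $\R^2\times\R$ is $\dot z=0$, $\dot\tau=1$, with error $\Flow_f^{-\tau}(\xi)-z$.

Suppose that $f$ were fundamental.
It would then lie in a finite-dimensional spanning Lie algebra $E$.
Choose $Y\in E$ with $Y(0,0)\neq0$, and let $p$ be the characteristic polynomial of $\ad_f$ on $E$.
Let $V=\frac12\omega^2+1-\cos\theta$ be the energy and put $u:=YV$, with vector fields acting as derivations.
Since $fV=0$, one has $[f,g]V=f(gV)$ for every field $g$, and therefore
\[
p(f)u=\big(p(\ad_f)Y\big)V=0 .
\]
The period $T(c)$ of the orbit of energy $c\in(0,2)$ is strictly increasing in $c$.
For all but countably many $c$, no number $2\pi\mathrm{i}k/T(c)$ with $k\in\Z\setminus\{0\}$ is a root of $p$.
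Fourier expansion shows that $u$ is constant on those orbits, so $fu=0$ near the origin by continuity.

Differentiating at the origin gives $\tD u(0)\tD f(0)=0$, and hence $\tD u(0)=0$.
On the other hand, $\tD V(0)=0$ and the Hessian of $V$ at the origin is the identity, so $\tD u(0)=Y(0)^\top\neq0$.
This contradiction shows that the pendulum is not fundamental for any Lie group.

\subsection{Attitude with Unknown Landmark Bearings}

Let $R$ be the attitude of a vehicle, and let $\eta_1,\dots,\eta_k$, $k\geq1$, be the body-frame bearings of distant landmarks with unknown directions.
On $\calM=\SO(3)\times(\Sph^2)^k$, with measured angular velocity $\Omega$,
\[
\dot R=R\Omega^\times,\qquad\dot\eta_i=-\Omega^\times\eta_i .
\]
The system is induced by the action $(R,\eta_i)\mapsto(RQ,Q^\top\eta_i)$ of $\SO(3)$, and $\dim\gothL=3$.
The quotient of $\tT\calM$ by the orbit directions is the pull-back of $\tT(\Sph^2)^k$.
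Thus $\sigma(f)$ is the least number of vector fields spanning every tangent space of $(\Sph^2)^k$.
This number exceeds $2k$ because the Euler characteristic is non-zero.
Since $\Sph^2\times\R\cong\R^3\setminus\{0\}$, induction shows that $(\Sph^2)^k$ embeds in $\R^{2k+1}$.
Therefore $\sigma(f)=2k+1$ and
\[
N(f)=2k+4 .
\]

The system is also fundamental for $\SO(3)^{k+1}$ acting factor by factor, and no group of smaller dimension acts transitively on $\calM$.
To see this, recall that a Lie group has $\pi_2=0$, and that the rank of its $\pi_3$ is the number of simple factors of a maximal compact subgroup of its identity component \cite{MT}.
If $\grpG'$ acts transitively, the homotopy sequence of $\grpG'\to\calM$ shows that $\pi_3(\grpG')$ surjects onto $\pi_3(\calM)=\Z^{k+1}$.
There are thus at least $k+1$ simple factors, each of dimension at least three.
The smallest fundamental lift has dimension $3k+3$, which exceeds $N(f)$ by $k-1$.
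By Theorem~\ref{thm:uniform}, this difference is exactly the cost of uniformity.

\subsection{A Punctured Saddle}
\label{ex:saddle}

On $\calM=\R^2\setminus\{0\}$, let $f=x\partial_x-y\partial_y$.
The field $y\partial_x+x\partial_y$ is a supplement, so $\dim\gothL=\sigma(f)=1$ and $N(f)=2$.
We show that a connected and complete lift needs dimension three.

Suppose there were such a lift with $\dim\calG=2$, and write $X\cdot t$ for the flow of $f^\dag$.
Synchrony gives $\Phi(X\cdot t,\zeta)=\Flow^t_f(\Phi(X,\zeta))$.
The flow of $f$ is a free action of $\R$, so the flow of $f^\dag$ is free as well.
It is also proper.
Indeed, let $X_n\to X$, let $X_n\cdot t_n$ converge, and take $\zeta=e(X,(1,1))$.
Then $(x_n,y_n):=\Phi(X_n,\zeta)\to(1,1)$ and $(\exp(t_n)x_n,\exp(-t_n)y_n)$ converges, so $(t_n)$ is bounded.
The quotient $\calG/\R$ is therefore a connected one-dimensional manifold \cite[Theorem 21.10]{Lee}.

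Now fix any $\zeta$.
The function $xy$ is a first integral of $f$ without critical points on $\calM$.
Its composition with the submersion $\Phi(\cdot,\zeta)$ descends to a function on $\calG/\R$ without critical points, which must be injective.
The preimage of the hyperbola $xy=1$ under $\Phi(\cdot,\zeta)$ is thus a single trajectory, and has connected image.
By surjectivity this image is the whole hyperbola, which has two branches, a contradiction.

\section{Conclusion}

On a connected manifold, finite dimensionality and completeness of the accessibility algebra decide whether an input-affine system has a synchronous lift, and controllability plays no part.
The smallest lift has one moving state for each dimension of the algebra and $\sigma(f)$ states that change only under correction.
When $\sigma(f)=1$, one more state may be needed to make the lift both connected and complete.
A transitive action corresponds to the further requirement that the available error dynamics be independent of the observer state, which can be impossible to meet or can require extra states.
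Designing convergent corrections on minimal lifts, for given measurements, is left open.

\end{document}
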